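# The Price of Updating a Fair Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

The fairness-performance Pareto front describes what a fair representation can achieve when it is released once. When new features arrive the front moves, but the earlier release cannot be recalled. We ask how closely a sequence of releases that is fair as a whole can follow the moving front, for one fixed target and one fixed concave performance measure.

We study the fraction of the optimal gain that can be guaranteed in each of $T$ rounds. Under perfect fairness, this fraction stays bounded away from zero if and only if the measure satisfies a doubling condition. Otherwise it is exactly $1/T$, which is attained by releasing only once, in a random round. Accuracy is of this second kind.

For the Brier score and two groups the fraction is exactly $1/(2-2^{1-T})$, and no measure does better. For the log loss, the best fraction valid for all horizons and label sets is exactly $1-\ln 2$. We also obtain sharp constants for any number of groups and for positive total variation budgets.

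## 1 Introduction

A fair representation is handed to users who may process it in any way they like. Kozdoba, Perets and Mannor [1] studied the best performance such a representation can have, under a total variation constraint and an arbitrary concave performance measure $h$. They showed that this Pareto front depends only on the group weights and the laws of the Bayes score in the groups. They also showed that it suffices to consider *invertible* representations, from which the features can be recovered once the group is known.

Features, however, often accumulate. A borrower acquires a longer history, and a patient takes another test. If a representation is issued after each new feature, the user holds all of them, and the guarantee must cover the whole collection.

This is a real restriction even when fairness costs nothing in each round. Take two equally likely groups and a binary target. Let the first score be $1/3$ or $2/3$, with equal probabilities, in both groups.

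- In group 1, the second feature reveals the target with probability $1/2$, and otherwise says nothing.
- In group 2, it moves the score by $\pm1/3$.

The second score is uniform on $\{0,\frac13,\frac23,1\}$ in both groups, so both Bayes classifiers are perfectly fair. Yet the Bayes decision changes between rounds with probability $1/6$ in group 1 and $1/2$ in group 2. Hence no perfectly fair pair of releases lies on the accuracy front in both rounds.

In this paper we ask **how much of the front survives when a representation has to be updated**. We measure a release by its gain, the reduction in loss relative to having no information. Let $\rho_T$ be the fraction of the optimal gain that can be guaranteed in all $T$ rounds. For two groups and perfect fairness, the answer is as follows.

| Performance measure | $\rho_T$ | Limit in $T$ |
|---|---|---|
| Accuracy, and every non-doubling measure | $1/T$ | $0$ |
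| Log loss, arbitrary label sets | between $1-\ln2$ and $\frac{1-\ln 2}{1-(\ln 2)^T}$ | $1-\ln 2$ |
| Brier score, the best case among all measures | $1/(2-2^{1-T})$ | $1/2$ |

The impossibility results hold even for encoders that know the law of all future features. The two positive limits are attained by a single rule that uses neither the target, the loss, nor the horizon.

Our contributions are: **(a)** a characterization of the performance measures for which fair representations can be updated at bounded cost; **(b)** exact constants and matching update rules for any number of groups, including a proof that the Brier score is extremal; **(c)** sharp results for positive fairness budgets, and a proof that invertible representations no longer suffice.

Section 2 discusses prior work. Section 3 sets up the problem and states the characterization. Section 4 gives the exact constants, and Section 5 concludes. The proofs are in the Supplementary Material.

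## 2 Literature and Prior Work

For a single release, optimal perfectly fair prediction is described by couplings and barycenters [2, 3, 4]. A parallel theory exists for privacy-preserving signals [5, 6]. Relaxed constraints are treated in [1], and more recently for regression in [7, 8]. These results supply our benchmark, and Lemma 3.1 is a form of this known theory.

Dwork and Ilvento [9] showed that fairness can fail under composition. Sequential release under a cumulative privacy constraint is studied in [10, 11, 12]. These works optimize the releases for a given distribution, either one at a time or over the whole horizon. We know of no earlier sharp comparison with the single-release optimum, or characterization of the losses for which the gap is bounded.

The closest mathematical framework is that of Acciaio, Kršek and Pammer [13]. Condition (1) below is their causality condition, and a perfectly fair sequential representation is a feasible point of their causal barycenter problem. They prove existence and duality, and show that this problem does not in general reduce to multimarginal transport. Our results measure how much causality can cost.

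Our update rules use familiar ingredients:

- Drawing one independent record per group is a folklore proof of the functional representation lemma. Such lemmas give additive information bounds for fair representations in [14].
- Releasing once at a random threshold is the method of one-way trading [15]. The $1/e$ calculation in Corollary 3.3 is that of [16].
- Our doubling condition is a uniform version of the $\Delta_2$ condition used in Orlicz space theory and in decoupling [17].

The main new ingredient is the construction in Supplementary C, which shows that these simple rules cannot be improved.

## 3 Structure of Sequential Fair Representations

### 3.1 Problem Setting

An *instance* is a joint law of finitely valued variables $A,Y,X_1,\dots,X_T$. The sensitive attribute $A$ takes $m\ge2$ values, with probabilities $\alpha_a>0$. The target $Y\in\mathcal Y$ has a law $p$ of full support. We write $X^t=(X_1,\dots,X_t)$, and use $\mathbb P_a,\mathbb E_a$ for conditioning on $A=a$.

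The *score* is $u_t=\mathbb P(Y=\cdot\mid X^t,A)$. It is a martingale in each group, and we will specify instances by giving this martingale.

A *sequential representation* is a sequence $Z_1,\dots,Z_T$, with values in standard Borel spaces, such that

$$Z^t\perp (Y,X^T)\mid (X^t,A)\qquad\text{for every }t. \tag{1}$$

Thus $Z^t$ is a representation of $(X^t,A)$ in the sense of [1]. The encoder may know the instance and keep private randomness, but it cannot see future features. The sequence is *$\gamma$-fair* if the laws of $Z^T$ in any two groups are within total variation distance $\gamma$. It is *perfectly fair* if $\gamma=0$.

Let $h:\Delta_{\mathcal Y}\to\mathbb R$ be continuous, concave and not affine. Accuracy corresponds to $h(p)=1-\max_y p_y$, the Brier score to $1-|p|^2$, and the log loss to the entropy. The *gain* of a representation $W$ is

$$G(W)=h(p)-\mathbb E\,h(\mathbb P(Y\mid W)).$$

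Let $G_t^*(\gamma)$ be its supremum over all $\gamma$-fair representations of $(X^t,A)$. Then $\gamma\mapsto h(p)-G_t^*(\gamma)$ is the Pareto front in round $t$. With $m$ fixed and $0/0=1$, define

$$\rho_T(h,\gamma)=\inf_{\text{instances}}\ \ \sup_{\gamma\text{-fair }Z^T}\ \ \min_{t\le T}\ \frac{G(Z^t)}{G_t^*(\gamma)} .$$

For a supergradient $g$ of $h$ at $p$, put

$$B(d)=h(p)+\langle g,d\rangle-h(p+d),\qquad d\in\Delta_{\mathcal Y}-p .$$

This function is convex and nonnegative, $B(0)=0$, and $G(W)=\mathbb E B(\mathbb P(Y\mid W)-p)$.

### 3.2 Lotteries and Couplings

A *lottery* chooses among several encoders by an independent coin, and includes the coin in the release. Its gains are the averages of their gains. Its unfairness is at most the average of theirs.

Now let $\xi=(\xi_1,\dots,\xi_m)$ be a coupling in which $\xi_a$ has the law of $X^t$ in group $a$. It defines a representation: when $A=a$, set $\xi_a=X^t$, sample the other coordinates from their conditional law, and release the tuple. Write

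$$d_{a,t}=\alpha_a\big(u_t(\xi_a,a)-\mathbb P_a(Y=\cdot)\big).$$

**Lemma 3.1.** *This representation is perfectly fair and has gain $\mathbb EB(\sum_a d_{a,t})$. The maximum of this gain over couplings is $G_t^*(0)$.*

A released tuple can always be *extended*. Append the true new feature to the true record. Append to each other record an independent draw from that group's conditional law of the next feature. The law of the resulting history does not depend on $A$.

Extending the empty tuple in every round gives the *product representation*. It consists of $m$ independent records, one of which is real.

### 3.3 The Doubling Theorem

Call $h$ *doubling*, with constant $C$, if at every relative interior point $p$ where $h$ is differentiable,

$$B(d)\le C\,B(d/2)\qquad\text{for all }d\in\Delta_{\mathcal Y}-p. \tag{2}$$

In words, a signal of half the strength keeps a fixed share of its value. The Brier score and the log loss are doubling, by (4) below. No piecewise affine $h$ is doubling: at a generic point $B$ vanishes near $0$, and (2) would force it to vanish everywhere.

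**Theorem 3.2.**

**(a)** *If $h$ is doubling, the product representation satisfies $G(Z^t)\ge C^{-\lceil\log_2m\rceil}G_t^*(0)$ in every round of every instance.*

**(b)** *If $h$ is not doubling, then $\rho_T(h,0)=1/T$. More precisely, fix any $0<v_1\le\dots\le v_T$ and $\eta>0$. There are an instance and $c>0$ with $G_t^*(0)\ge cv_t$ for all $t$, on which every perfectly fair sequential representation satisfies*

$$G(Z^t)\le c\Big(\sum_{j\le t}x_jv_j+\eta\Big)\quad\text{for all }t,$$

*for some $x_j\ge0$ with $\sum_jx_j\le1$.*

The gain $c\sum_{j\le t}x_jv_j$ is obtained by choosing round $j$ with probability $x_j$, releasing an optimal representation then, and releasing nothing else. On these instances the ability to update is therefore essentially worthless.

The effect does not require the gains in different rounds to be far apart.

**Corollary 3.3.** *For every $h$ and every instance, some perfectly fair sequential representation has $G(Z^t)\ge G_t^*(0)-G_T^*(0)/e$ for all $t$. If $h$ is not doubling, no smaller constant than $1/e$ works for all $T$.*

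## 4 Optimal Update Rules

All the finite-horizon constants at $\gamma=0$ are values of one function,

$$\Gamma_T(\kappa)=\Big(\sum_{j=0}^{T-1}(1-\kappa)^j\Big)^{-1}.$$

It satisfies $\Gamma_T(0)=1/T$, and $\Gamma_T(\kappa)\to\kappa$ as $T\to\infty$.

### 4.1 The Brier Score

Consider the following rule.

- **Step 1.** Choose round $j$ with probability $\Gamma_T(1/m)(1-1/m)^{j-1}$. Release no feature information before it.
- **Step 2.** In round $j$, release an optimal coupling from Lemma 3.1.
- **Step 3.** In every later round, extend the tuple.

**Theorem 4.1.** *For every $h$, $m$ and $T$,*

$$\frac1T\le\rho_T(h,0)\le\Gamma_T(1/m).$$

*For the Brier score, on any label set, $\rho_T(h,0)=\Gamma_T(1/m)$, and the rule above attains it.*

In the hard instance each new feature is a tuple. One of its coordinates is the previous feature, and the group determines which one. Once the previous feature has been exposed, showing the new one would identify the group.

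For doubling $h$, these instances have $G_t^*(0)/G_t^*(1)$ arbitrarily close to $1$. The front of every round is almost flat, so the cost comes from the history.

### 4.2 The Log Loss

For the log loss the gain is the mutual information with $Y$. Let

$$\kappa_m=1-(m-1)\ln\frac m{m-1},$$

so that $\kappa_2=1-\ln2$ and $\kappa_m\sim 1/(2m)$.

**Theorem 4.2.** *For the log loss, the product representation satisfies $I(Y;Z^t)\ge\kappa_mG_t^*(0)$ in every round of every instance. Conversely, $\inf_{\mathcal Y}\rho_T(h,0)\le\Gamma_T(\kappa_m)$. Hence $\kappa_m$ is exactly the best fraction valid for all label sets and horizons.*

### 4.3 Invertibility

For a single release, invertibility costs nothing [1]. For a first release, it can impose the full long-run price already in the second round.

**Corollary 4.3.** *Let $\kappa=0$ for a non-doubling measure, $\kappa=1/m$ for a doubling measure, or $\kappa=\kappa_m$ for the log loss with sufficiently many labels. For every $\eta>0$ there is a two-round instance with $G_2^*(0)>0$ and the following property. Every perfectly fair $(Z_1,Z_2)$ in which $(Z_1,A)$ determines $X_1$ has $G(Z^2)\le(\kappa+\eta)G_2^*(0)$.*

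With two groups and two rounds, insisting on invertibility thus lowers the guarantee from $2/3$ to $1/2$ for the Brier score. For accuracy it lowers the guarantee from $1/2$ to $0$.

### 4.4 The Rest of the Front

Call an instance *balanced* if the groups are equally likely and $Y$ has the same law in all of them.

**Theorem 4.4.** *Let $0<\gamma\le1$.*

**(a)** *For every $h$, we have $\gamma\le\rho_T(h,\gamma)\le\gamma+2/T$.*

**(b)** *On balanced instances, the best fraction valid for all label sets and horizons is exactly $\gamma+(1-\gamma)\kappa$. Here $\kappa=1/m$ for the Brier score and $\kappa=\kappa_m$ for the log loss.*

One rule attains both lower bounds: disclose everything with probability $\gamma$, and otherwise use the product representation. The hard instances in (a) contain a very small group. This explains why, for doubling measures, letting $\gamma\downarrow0$ in (a) does not recover the value at $\gamma=0$.

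## 5 Conclusions, Limitations, and Future Work

Whether a fair representation can be kept up to date depends on the performance measure. For doubling measures, a constant share of the optimal gain survives any number of updates. For all other measures, accuracy included, updating can be no better than a single release.

Our results concern known distributions and worst-case instances. They compare gains, and the absolute gains in the extremal instances are small. The sharp log loss constant uses large label sets. For a binary target we prove only that the limiting fraction lies in $[\kappa_m,1/m]$. Its exact value is open, as is the exact value for positive $\gamma$ with fixed group weights and unequal base rates.

# Supplementary Material

## A Guarantees of the Update Rules

**Proof of Lemma 3.1.** The tuple has the same law in every group. Therefore $\mathbb P(A=a\mid\xi)=\alpha_a$ and $\mathbb P(Y\mid\xi)=p+\sum_ad_{a,t}$.

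Conversely, let $W$ be perfectly fair. Given $W$, draw the $\xi_a$ independently from $\mathbb P_a(X^t=\cdot\mid W)$. Since $W$ has the same law in every group, this is a coupling, and $\mathbb P(Y\mid W)-p=\mathbb E[\sum_ad_{a,t}\mid W]$. Jensen's inequality gives $G(W)\le\mathbb EB(\sum_ad_{a,t})$. The maximum exists by compactness. ∎

Releasing an optimal coupling once, in a uniformly chosen round, now gives $\rho_T(h,0)\ge1/T$.

**Proof of Theorem 3.2(a).** Inequality (2) holds at every interior $p$ for some supergradient. To see this, approach $p$ by points of differentiability, pass to a subsequence along which the gradients converge, and keep the endpoint $p+d$ fixed.

Let $k=\lceil\log_2m\rceil$. For every coupling,

$$\mathbb EB\Big(\sum_ad_{a,t}\Big)\le C^k\,\mathbb EB\Big(\frac1m\sum_ad_{a,t}\Big)\le C^k\max_a\mathbb EB(d_{a,t}).$$

In the product representation the $d_{a,t}$ are independent and centered. By Jensen's inequality, its gain is at least each $\mathbb EB(d_{a,t})$. ∎

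**The rule in Theorem 4.1.** Here $B(d)=|d|^2$. Put $V_t=\sum_a\mathbb E|d_{a,t}|^2$. The product coupling and Cauchy–Schwarz give $V_t\le G_t^*(0)\le mV_t$.

Suppose round $j<t$ was chosen. Given the tuple of round $j$, the increments $d_{a,t}-d_{a,j}$ are independent and centered. The gain in round $t$ is therefore

$$G_j^*(0)+V_t-V_j\ge V_t\ge G_t^*(0)/m.$$

With $\kappa=1/m$, the lottery keeps at least the fraction

$$\Gamma_T(\kappa)\Big[(1-\kappa)^{t-1}+\kappa\sum_{j<t}(1-\kappa)^{j-1}\Big]=\Gamma_T(\kappa).\qquad∎$$

**The rules in Theorems 4.2 and 4.4.** Let $\kappa=1/m$ for the Brier score and $\kappa=\kappa_m$ for the log loss. We claim that the product representation satisfies

$$G(Z^t)\ge\sum_a\mathbb EB(d_{a,t}), \tag{3}$$

and that

$$mB(d/m)\ge\kappa B(d). \tag{4}$$

For the Brier score both are equalities. For the log loss, $\mathbb EB(d_{a,t})=I(Y;\xi_a)$. Independence gives

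$$I(Y;\xi)=\sum_aH(\xi_a)-H(\xi\mid Y)\ge\sum_aI(Y;\xi_a),$$

which is (3).

For (4), write $B(d)=\sum_yp_y\psi(d_y/p_y)$, where $\psi(x)=(1+x)\ln(1+x)-x$ for $x\geq-1$. Note that $\psi(-1)=1$ and $\kappa=m\psi(-1/m)\in(0,1)$. The function $F(x)=m\psi(x/m)-\kappa\psi(x)$ satisfies

$$F(-1)=F(0)=F'(0)=0,\qquad F''(x)=\frac1{m+x}-\frac\kappa{1+x}.$$

The second derivative has a single zero $x_0$, where it passes from negative to positive. Two applications of Rolle's theorem give $x_0\in(-1,0)$. Convexity then gives $F\ge0$ on $[x_0,\infty)$, and concavity gives $F\ge0$ on $[-1,x_0]$. This proves (4).

By (4) and convexity, every coupling satisfies $\kappa\,\mathbb EB(\sum_ad_{a,t})\le\sum_a\mathbb EB(d_{a,t})$. Together with (3), this proves the guarantee in Theorem 4.2.

Disclosing everything with probability $\gamma$ contributes $\gamma G_t^*(1)$, which proves the lower bound in Theorem 4.4(a). On a balanced instance, $G_t^*(1)=\frac1m\sum_a\mathbb EB(md_{a,t})$. By (3) and (4), the product representation then gains at least $\kappa G_t^*(1)$. This proves the lower bound in Theorem 4.4(b). ∎

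## B Non-Doubling Measures

It suffices to construct instances with two groups. Indeed, split the second group into $m-1$ subgroups, independently of the features and the target. The subgroup acts as private randomness of the encoder, and merging groups preserves $\gamma$-fairness. Thus neither the fronts nor the attainable gains change.

**Proof of Theorem 3.2(b).** We may assume $v_T=1$. Fix a small $\eta'\in(0,v_1]$. Since $h$ is not doubling, there are a point of differentiability $p$ and a direction $d$ with $B(d/2)<\eta'B(d)$.

Put $b(s)=B(sd)/B(d)$. Then $b(s)=o(|s|)$ at $0$. Choose $0\le\sigma_1\le\dots\le\sigma_T=1$ with $b((1+\sigma_t)/2)=v_t$.

The two groups are equally likely, and the score is $p+s_td$. Let $\epsilon\le1/(2T)$ be small.

- In group 1, $X_1$ indicates an event $S$ of probability $\epsilon$, and the later features are constant. Put $s_t=(1_S-\epsilon)/(1-\epsilon)$.
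- In group 2, $X_t$ indicates $S_t$, where $S_1,\dots,S_T$ are disjoint events of probability $\epsilon$. Put $s_t=\sigma_j$ on $S_j$ for $j\le t$. Elsewhere, let $s_t$ be the constant that makes its mean zero.

Both are martingales. Off the events observed so far, they lie in $[-2T\epsilon,0]$. Coupling $S$ with $S_t$ gives $G_t^*(0)\ge cv_t$, where $c=\epsilon B(d)$.

Take a perfectly fair sequential representation. Put $f_t=\mathbb P_1(S\mid Z^t)$, and $g_{j,t}=\mathbb P_2(S_j\mid Z^t)$ for $j\le t$. Bound $G(Z^t)$ by the conditionally independent coupling in the proof of Lemma 3.1. There are three cases:

- If $S$ and $S_j$ both occur, the value of $b$ is $v_j$.
- If only one of the events occurs, which has probability at most $(T+1)\epsilon$, the value is at most $\eta'+b(-2T\epsilon)$.
- If none occurs, the value is at most $b(-2T\epsilon)=o(\epsilon)$.

Hence, uniformly over representations as $\epsilon\to0$,

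$$\frac{G(Z^t)}c\le\frac1\epsilon\sum_{j\le t}v_j\,\mathbb E[f_tg_{j,t}]+(T+1)\eta'+o(1). \tag{5}$$

Let $\tau$ be the first round $t$ with $\sum_{j\le t}g_{j,t}\ge\sqrt\epsilon$, or $\infty$ if there is none. Markov's inequality gives $\mathbb P(\tau\le T)\le T^2\sqrt\epsilon$. Put $x_k=\mathbb P_1(\tau=k\mid S)$, and split the sum in (5) as follows.

- The event $\tau>t$ contributes at most $\sqrt\epsilon\,\mathbb Ef_t=\epsilon^{3/2}$.
- On $\tau=k\le t$, the terms with $j\le k$ contribute at most $v_k\mathbb E[f_t;\tau=k]=\epsilon x_kv_k$.
- The remaining terms contribute at most $\sum_j\mathbb P_2(S_j,\tau<j)$. By (1), $\mathbb P_2(S_j\mid X^{j-1},Z^{j-1})\le2\epsilon$. So this is at most $2T^3\epsilon^{3/2}$.

Choosing $\eta'$ and then $\epsilon$ small proves the stated bound.

Finally, take $v_t=R^t$ with $R>1$. Some round has $x_t\le1/T$, and there the ratio is at most $1/T+1/R+\eta$. Thus $\rho_T(h,0)=1/T$. ∎

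**Corollary 4.3 for non-doubling $h$.** If $Z_1$ is invertible, then $f_2=f_1\in\{0,1\}$. Hence $\mathbb E[f_2g_{2,2}]=\mathbb P_2(S_2,f_1=1)\le2\epsilon^2$. By (5), $G(Z^2)/c\le v_1+3\eta'+o(1)$. This can be made arbitrarily small while $v_2=1$. ∎

**Proof of Corollary 3.3.** Draw $\theta$ with density $1/\theta$ on $[G_T^*(0)/e,\,G_T^*(0)]$. Release an optimal coupling in the first round $j$ with $G_j^*(0)\ge\theta$. The gain in round $t$ is at least

$$\mathbb E[\theta;\ \theta\le G_t^*(0)]\ge G_t^*(0)-G_T^*(0)/e.$$

For sharpness, apply Theorem 3.2(b) to a fine grid $1/e=v_1<\dots<v_T=1$. Let $J$ be a random round with $\mathbb P(J\ge j)=1/(ev_j)$. Then $\mathbb E\sum_{j\le J}x_jv_j\le1/e$, while $\mathbb Ev_J\to2/e$ as the grid is refined. So in some round the shortfall is at least $c(1/e-\eta-o(1))$.

A single release in round $T$ is also a sequential representation, so $G_T^*(0)\le c(1+\eta)$. The claim follows. ∎

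## C The Exposure Lemma

Let $I_1=\{1,\dots,N\}$ and $I_{t+1}=I_t^m$. Regard these sets as disjoint, and put $n_t=|I_t|$. The *$a$-parent* of $i=(i_1,\dots,i_m)\in I_{t+1}$ is $i_a$. Repeatedly taking $a$-parents gives the *$a$-ancestors*.

Call positive numbers $q_i$ *admissible* if

$$\sum_{i\in I_1}q_i\le1\qquad\text{and}\qquad\sum_{i:\,i_a=i'}q_i\le q_{i'}\quad\text{for all }a,i'.$$

The groups are equally likely. In group $a$, the features form a Markov chain with $X_t\in I_t\cup\{\bot\}$. It starts at $i$ with probability $q_i$, and moves from $i_a$ to $i$ with probability $q_i/q_{i_a}$. All remaining probability goes to the absorbing state $\bot$. Then $\mathbb P_a(X_t=i)=q_i$ in every group, so **$X_t$ alone is perfectly fair**.

For a sequential representation and $i\in I_t$, put

$$r_{a,i}=\mathbb P(X_t=i,A=a\mid Z^t),\qquad r_i=\sum_ar_{a,i}.$$

Let $\chi:[0,1]\to[0,1]$ be continuous and nondecreasing, with $\chi(0)=0$ and $\chi(1)=1$. Define

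$$\varphi(x)=x\chi(x),\qquad\kappa=\chi(1/m),\qquad\Phi_t=\frac1{n_t}\sum_{i\in I_t}\frac{\mathbb E\varphi(r_i)}{q_i}\le1 .$$

**Lemma C.1.** *For every $\eta>0$, the following hold for all $N\ge N_0(\chi,m,T,\eta)$ and all admissible $q$.*

1. *Every perfectly fair sequential representation has $\min_t\Phi_t\le\Gamma_T(\kappa)+\eta$.*
2. *If in addition $Z_1$ is invertible, then $\Phi_2\le\kappa+\eta$.*
3. *If $q_i=1/n_t$ on each $I_t$ and $\varphi$ is convex, every $\gamma$-fair sequential representation has $\min_t\Phi_t\le\gamma+(1-\gamma)\kappa+1/T+\eta$.*

**Proof.** Define a law $Q_a$ as follows. Draw $X_T$ uniformly from $I_T$, and let the earlier features be its $a$-ancestors. Then draw $Z^T$ from its conditional law given these features and $A=a$.

Under $Q_a$, each $X_t$ is uniform on $I_t$ and determines $X^t$. Let $\mu$ be the original law of $Z^t$. By (1) and Bayes' rule,

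$$Q_a(X_t=i,\ Z^t\in dz)=\frac{m\,r_{a,i}(z)}{n_tq_i}\,\mu(dz).$$

This has two consequences. First,

$$\Phi_t=\frac1m\sum_a\mathbb E_{Q_a}\chi(r_{X_t}). \tag{6}$$

Second, if an event $F$ is determined by $(X_t,Z^t)$, and $r_{a,X_t}\le\lambda r_{a',X_t}$ on $F$, then

$$Q_a(F)\le\lambda Q_{a'}(F). \tag{7}$$

Fix $0<\delta\le1/m$. Call $i\in I_j$ *$a$-exposed* if $r_{a,i}\ge\delta$. This depends only on $Z^j$, and at most $1/\delta$ elements of $I_j$ are $a$-exposed. Under $Q_a$, let $\tau$ be the first round $j$ in which $X_j$ is $a$-exposed, or $\infty$ if there is none. Fix $a'\ne a$.

*Before exposure.* On $\{\tau>t\}$ we have $r_{a,X_t}<\delta$. By (7),

$$Q_a(\tau>t,\ r_{a',X_t}\ge\sqrt\delta)\le\sqrt\delta.$$

Thus $r_{X_t}\le m\sqrt\delta$ on $\{\tau>t\}$, outside an event of $Q_a$-probability at most $m\sqrt\delta$.

*After exposure.* Let $F$ be the event that some $a$-ancestor of $X_t$, from an earlier round, is $a$-exposed. Under $Q_a$ this is the event $\{\tau<t\}$.

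Under $Q_{a'}$, the history $Z^{t-1}$ depends on $X_t$ only through its coordinate $a'$. Coordinate $a$ is uniform and independent of that coordinate. Hence the $a$-ancestor in $I_j$ is uniform and independent of $Z^{t-1}$. It is $a$-exposed with probability at most $1/(\delta N)$, so $Q_{a'}(F)\le T/(\delta N)$. By (7),

$$Q_a(\tau<t,\ r_{a',X_t}\ge\delta)\le\frac T{\delta^2N}.$$

Write $\pi_{a,t}=\mathbb P(A=a\mid Z^t)$, so that $r_{a,i}\le\pi_{a,t}$. Then $r_{X_t}\le\pi_{a,t}+m\delta$ on $\{\tau<t\}$, outside an event of $Q_a$-probability at most $mT/(\delta^2N)$.

*Combining the cases.* On $\{\tau=t\}$ use $\chi\le1$. Put $x_t=\frac1m\sum_aQ_a(\tau=t)$, so that $\sum_tx_t\le1$. Choose $\delta$ small and then $N$ large. Uniform continuity of $\chi$ and (6) give

$$\Phi_t\le\eta+x_t+\frac1m\sum_a\mathbb E_{Q_a}\big[\chi(\pi_{a,t});\ \tau<t\big]. \tag{8}$$

*Part 1.* Here $\pi_{a,t}=1/m$. Put $y_t=\sum_{j\le t}x_j$ and $\ell=\min_t\Phi_t-\eta$. Then (8) gives $\ell\le x_t+\kappa y_{t-1}$, that is, $y_t\ge\ell+(1-\kappa)y_{t-1}$. Iterating, $1\ge y_T\ge\ell/\Gamma_T(\kappa)$.

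*Part 2.* Invertibility gives $r_{a,X_1}=1/m$ almost surely under $Q_a$. Hence $\tau=1$, and the claim follows from (8).

*Part 3.* Now $Q_a$ is the true law of $(X^T,Z^T)$ in group $a$. The last term of (8) is therefore at most $\mathbb E\sum_a\varphi(\pi_{a,t})$. We claim that every probability vector $\pi$ satisfies

$$\sum_a\varphi(\pi_a)\le\kappa+\frac{1-\kappa}{m-1}\sum_{a<a'}|\pi_a-\pi_{a'}|.$$

On the region $\pi_1\ge\dots\ge\pi_m$, the left side is convex and the right side is affine. It suffices to check the extreme points, which are uniform on the first $k$ coordinates. There the claim reads

$$k\varphi(1/k)\le\kappa+(1-\kappa)\frac{m-k}{m-1}.$$

This holds because the left side is convex in $k$, with equality at $k=1$ and $k=m$.

Fairness gives $\mathbb E|\pi_{a,t}-\pi_{a',t}|\le2\gamma/m$. So the last term of (8) is at most $\kappa+(1-\kappa)\gamma$. Finally, choose a round with $x_t\le1/T$. ∎

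In the next two sections we attach a target for which $\Phi_t$ bounds the retained fraction, up to a small error. For $i\in I_t$, write $\theta_i=\mathbb P(X_t=i\mid X^{t-1},A)$, so that $\mathbb E\theta_i=q_i$. For a representation $W$, a tilde denotes conditional expectation given $W$, and $r_i$ denotes $\mathbb P(X_j=i\mid W)$ for $i\in I_j$.

## D Hard Instances with Many Labels

We prove the upper bounds in Theorems 4.2 and 4.4(b), and the log loss case of Corollary 4.3.

Take $q_i=1/n_t$ on $I_t$, with $N\ge2$. Then $\theta_i\le1/N$. For $i\in I_t$, let

$$L_i=\frac{1[X_t\ne i]}{1-\theta_i}.$$

Given the past and the group, $X_t$ is uniform on some $k\ge2$ elements. Their $L_i$ sum to $k$, and every other $L_i$ equals $1$. Hence $\sum_{i\in I_t}L_i=n_t$. Also, $\mathbb E[L_i\mid X^{t-1},A]=1$.

Let $\mathcal Y=\bigcup_tI_t$. For positive weights with $\sum_tn_tw_t=1$, set

$$\mathbb P(Y=i\mid X^T,A)=w_tL_i\qquad(i\in I_t).$$

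This instance is balanced. The gain of any representation $W$ of $(X^t,A)$ is

$$G(W)=\sum_{j\le t}\omega_j\sum_{i\in I_j}\mathbb E\,\psi(\tilde L_i-1).$$

For the log loss, $\omega_j=w_j$ and $\psi$ is as in Section A. For the Brier score, $\omega_j=w_j^2$ and $\psi(x)=x^2$. In both cases $\psi(-1)=1$, and $\psi(x)\le x^2$ for $x\ge0$.

Choose the weights so that $\omega_j$ is proportional to $R^j$, with $R\ge2$. Apply Lemma C.1 with $\varphi(x)=\psi(-x)$. Its constant $\kappa$ is $\kappa_m$ for the log loss and $1/m$ for the Brier score.

For $W=X_t$ and $i\in I_t$, we have $\tilde L_i=0$ on $\{X_t=i\}$. Thus $G_t^*(\gamma)\ge G_t^*(0)\ge\omega_t$.

For the upper bound, write $L_i-1=K_i-1[X_j=i]$ for $i\in I_j$. Here $0\le K_i\le2/N$ and $\mathbb EK_i=q_i$. Since $\tilde L_i-1\in[-r_i,\tilde K_i]$, convexity gives

$$\mathbb E\psi(\tilde L_i-1)\le\mathbb E\varphi(r_i)+2q_i/N.$$

For $j<t$, use $\mathbb E\varphi(r_i)\le q_i$. We obtain

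$$G(Z^t)\le\omega_t\,(\Phi_t+2/N+4/R).$$

Taking $N$ and $R$ large, the three parts of Lemma C.1 give the three claims. ∎

## E Hard Instances for Every Doubling Measure

We prove the upper bound in Theorem 4.1 and the remaining case of Corollary 4.3. By Theorem 3.2(b), we may assume that $h$ is doubling.

**A line in the simplex.** Choose a chord through the interior on which $h$ is not affine. A concave function of one variable is twice differentiable almost everywhere. So there is an interior point $p$ of the chord at which $b(s):=B(sd)=O(s^2)$, where $d$ is the direction of the chord.

We use the supergradient from Section A for which (2) holds. Replacing $d$ by $-d$ if necessary, $b$ is positive at some $s>0$. By (2), it is then positive at all small $s>0$. After rescaling $h$, we may assume $b(s)\le s^2$ near $0$.

By convexity, $b$ is $4w$-Lipschitz on $[-w,w]$ for small $w$. For small $|y|\le|x|$ this gives $|b(x+y)-b(x)-b(y)|\le9|xy|$. By induction, whenever $\sum_k|y_k|$ is small,

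$$\Big|b\Big(\sum_ky_k\Big)-\sum_kb(y_k)\Big|\le9\sum_{k<l}|y_ky_l|. \tag{9}$$

Fix $\beta\in(1,2)$. Call $c>0$ *good* if $b(cx)\le x^\beta b(c)$ for all $x\in[0,1]$. The positive function $b(s)/s^\beta$ tends to $0$ as $s\downarrow0$. It therefore has a maximizer on every small interval $(0,s_0]$, and this maximizer is good. Thus there are arbitrarily small good numbers.

**The parameters.** Take $N$ from Lemma C.1 with $\chi(x)=x^{\beta-1}$, for which $\kappa=m^{1-\beta}$. Fix $R\ge2$ and $0<\epsilon\le1/n_T$. Order $\bigcup_tI_t$ by rounds, and arbitrarily within each round. For small good numbers $c_i$ and for $\lambda>0$, put

$$q_i=\frac{\lambda R^t}{n_t\,b(c_i)},\qquad\epsilon_i=\epsilon\,\frac{b(c_i)}{c_i^2}\le\epsilon\qquad(i\in I_t).$$

Choose the $c_i$ from last to first, each so small that

$$c_{i'}/c_i\le\epsilon_i\quad\text{and}\quad q_i/q_{i'}\le\epsilon_i\qquad\text{whenever }i'\text{ precedes }i.$$

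These ratios do not involve $\lambda$. Now choose $\lambda$ so small that $q_i\le\epsilon_i$ for all $i$. Then $q$ is admissible and $\theta_i\le\epsilon_i$.

For $i\in I_j$, put $D_i=1[X_j=i]-\theta_i$. Define the score martingale by

$$u_t=p+d\sum_{j\le t}\sum_{i\in I_j}c_iD_i.$$

We take $\sum_ic_i$ small enough that the scores lie in the simplex and (9) applies.

**The gains.** Let $W$ be any representation of $(X^t,A)$. We have $|\tilde D_i|\le1$ and $\mathbb E|\tilde D_i|\le2q_i$. So, when $i'$ precedes $i$,

$$c_{i'}c_i\,\mathbb E|\tilde D_{i'}\tilde D_i|\le2\epsilon\,q_ib(c_i).$$

By (9),

$$G(W)=\sum_{j\le t}\sum_{i\in I_j}\mathbb Eb(c_i\tilde D_i)+O(\epsilon\lambda), \tag{10}$$

where the implied constants depend only on $N,m,T,R$.

Since $\tilde D_i=r_i-\tilde\theta_i\in[-\tilde\theta_i,r_i]$ and $c_i$ is good,

$$\mathbb Eb(c_i\tilde D_i)\le b(c_i)\,\mathbb Er_i^\beta+c_i^2\,\mathbb E\tilde\theta_i^2\le q_ib(c_i)\Big(\frac{\mathbb Er_i^\beta}{q_i}+\epsilon\Big).$$

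Using $\mathbb Er_i^\beta\le q_i$ for the earlier rounds, we get

$$G(Z^t)\le\lambda R^t\big(\Phi_t+2/R+O(\epsilon)\big). \tag{11}$$

Now take $W=X_t$. On $\{X_t=i\}$ we have $\tilde D_i\ge1-\epsilon_i$, and the Lipschitz bound gives $b(c_i\tilde D_i)\ge(1-4\epsilon)b(c_i)$. By (10),

$$G_t^*(0)\ge\lambda R^t(1-O(\epsilon)). \tag{12}$$

Combine (11) and (12) with parts 1 and 2 of Lemma C.1. Let $\epsilon\to0$, then $R\to\infty$, then $\eta\to0$ and $\beta\to2$. This proves both claims.

Inequality (11) did not use fairness, and $\Phi_t\le1$. Hence $G_t^*(0)/G_t^*(1)$ can be made arbitrarily close to $1$, as stated in Section 4.1. ∎

## F Proof of the Upper Bound in Theorem 4.4(a)

As in Section B, two groups suffice. Choose a chord through the interior on which $h$ is not affine. Parametrize it as $p_0+sd$, where $p_0$ is interior and the restriction of $h$ is differentiable at $s=0$. Let $b(s)$ be its tangent at $0$ minus $h(p_0+sd)$.

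Then $b$ is convex and nonnegative, and $b(s)=o(|s|)$. We may assume that $b$ is positive somewhere on $s>0$. Let $s_*\ge0$ be its largest zero, which is interior to the chord.

Group 1 has a small weight $\alpha$. Its features are independent. Each equals $+1$ or $-1$ with probability $\gamma/2$, and $0$ otherwise. Its score has parameter

$$s_t=s_*+\sum_{j\le t}c_jX_j.$$

Group 2 has constant features and $s_t=0$. The base rate has parameter $\alpha s_*$, where $b$ vanishes. Hence $G(W)=\mathbb Eb(\mathbb E[s_t\mid W])$.

Put $v_t=\mathbb E_1b(s_*+c_tX_t)>0$, and fix $\eta>0$. Choose $c_T,\dots,c_1>0$ successively so small that the scores stay on the chord and, in group 1,

$$|b(s_t)-b(s_*+c_tX_t)|\le\eta v_t.$$

Disclosing everything exactly when $A=1$ and $X_t\ne0$ is $\gamma$-fair. Thus $G_t^*(\gamma)\ge\alpha(1-\eta)v_t$.

Take a $\gamma$-fair sequential representation, and put $\pi_t=\mathbb P(A=1\mid Z^t)$. Then $\mathbb E[s_t\mid Z^t]=\pi_t\,\mathbb E_1[s_t\mid Z^t]$.

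Choose $\delta>0$, independently of $\alpha$, such that $b(\pi s)\le\eta\pi\min_tv_t$ for all $0\le\pi<\delta$ and all $s$ on the chord. Where $\pi_t\ge\delta$, use instead the convexity bound

$$b(\mathbb E[s_t\mid Z^t])\le\pi_t\,\mathbb E_1[b(s_t)\mid Z^t].$$

Let $\tau$ be the first round with $\pi_t\ge\delta$. Then

$$\frac{G(Z^t)}\alpha\le\eta v_t+\mathbb E_1[b(s_t);\tau\le t]\le v_t\Big(2\eta+\mathbb P_1(\tau<t)+\frac2\gamma\,\mathbb P_1(\tau=t)\Big).$$

The last step uses that $X_t$ is independent of $Z^{t-1}$ in group 1, and that $b(s_*\pm c_t)\le2v_t/\gamma$.

Markov's inequality gives $\mathbb P(\tau\le T)\le T\alpha/\delta$. For small $\alpha$ we therefore have $\mathbb P_2(\tau\le T)\le\eta$, and fairness gives $\mathbb P_1(\tau\le T)\le\gamma+\eta$.

Some round has $\mathbb P_1(\tau=t)\le(\gamma+\eta)/T$. Comparing the two gains in that round and letting $\eta\to0$ gives $\rho_T(h,\gamma)\le\gamma+2/T$. ∎
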